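# A MOLLIFIER SUBGRADIENT ALGORITHM WITH $\tilde O(n^{2/3})$ ROUNDS PER DESCENT STEP AND POLYLOGARITHMIC DEPENDENCE ON THE LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized descent algorithm for a locally Lipschitz function $f$ on $\mathbb R^n$. It uses only function values, computed in parallel batches called rounds. The covariance of a Gaussian mollifier is optimized together with its center. We show that, near a nonstationary point, a short average of the resulting gradients forces the mollifier to widen along the unknown descent direction. If $f$ is $L$-Lipschitz on the $\delta$-ball around $x$, then with high probability we either decrease $f$ by $\delta\varepsilon/361$ or correctly declare $x$ to be $(\delta,\varepsilon)$-stationary in the sense of Goldstein. This takes $\tilde O(n^{2/3})$ rounds of $\tilde O(n^6)$ evaluations, and $L/\varepsilon$ enters both bounds only through logarithms. If this Lipschitz bound holds throughout the initial level set and the initial gap is at most $T\delta\varepsilon$, $T\ge1$, then a $(\delta,\varepsilon)$-stationary point is found with high probability in $\tilde O(n^{2/3}T^{1/3}+n^{1/3}T)$ such rounds. When the level set is bounded and the tolerances decrease geometrically, almost surely all accumulation points are Clarke stationary. Finally, we prove that $\tilde\Omega(n^{1/2})$ rounds of polynomial size are necessary even for constant $T$.

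MSC(2020): Primary: 90C26; Secondary: 49J52, 90C56, 68W10.

Keywords: Locally Lipschitz function, mollifier subgradient, Goldstein stationarity, Monte-Carlo method, parallel complexity.

## 1. Introduction

Many descent methods for a locally Lipschitz function gather generalized gradients near the current point and obtain a search direction from the shortest vector in their convex hull [2, 10]. Mahdavi-Amiri and Yousefpour [19] use gradients of averaged functions [9] for this purpose, adding them one at a time until an Armijo test is passed. Their main theorem [19, Theorem 4.5] states that, for a bounded initial level set, all accumulation points are Clarke stationary. It assumes exact averaged gradients and an exact line search, and it gives no bound on the number of iterations.

In practice an averaged gradient is estimated from a batch of function values, which can be computed simultaneously. The sequential cost of such a method is therefore the number of batches, or *rounds*. We count the rounds needed to reach a $(\delta,\varepsilon)$-stationary point, as defined in Section 1.1. For a Lipschitz constant $L$ and an initial gap $\Delta$, put
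$$\kappa=L/\varepsilon,\qquad T=\max\{1,\Delta/(\delta\varepsilon)\}.$$

The published bounds fall into two classes. Those in the first class are polynomial in $\kappa$ [15, 17, 21]. In particular, Kornowski and Shamir [15] use $O(\kappa^2T)$ rounds of $O(n)$ function values. The second class is based on cutting planes. The method of Davis, Drusvyatskiy, Lee, Padmanabhan and Ye [6] can be run in $\tilde O(nT)$ rounds of $\tilde O(\kappa)$ exact gradients. Thus a descent step costs about $\min\{\kappa^2,n\}$ rounds. Lower bounds in high dimension are given in [13] and, for weakly convex functions and another stationarity measure, in [18]. Deterministic algorithms need exponentially many local queries in the worst case [7, 14]. For convex functions, the parallel methods of [1, 4] have depth sublinear in $n$ but polynomial in the inverse accuracy.

We construct an algorithm for nonconvex functions that has both of the following properties:

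- A descent step takes $\tilde O(n^{2/3})$ rounds (Corollary 4.3).
- The number of rounds in a step and the size of each round depend only polylogarithmically on $\kappa$.

Suppose that $L$ is a Lipschitz constant on the $\delta$-ball around each point of the initial level set. Then the whole run takes
$$\tilde O\big(n^{2/3}T^{1/3}+n^{1/3}T\big)$$
rounds of $\tilde O(n^6)$ function values and succeeds with high probability (Theorem 4.4). Up to logarithms, this improves the number of rounds of [6] by a factor between $n^{1/3}$ and $n^{2/3}$, needs no gradients, and removes the factor $\kappa$ from the batch size. It improves the number of rounds of [15] whenever $\kappa\gg n^{1/3}$. Under the hypotheses of [19, Theorem 4.5] on $f$, the conclusion of that theorem holds almost surely, now with a rate (Theorem 4.5).

The main new ingredient is Proposition 3.3. We regard the averaged function as a function of the center and the covariance of the mollifier, and we reward large covariance. If the current point is not stationary, then $f$ decreases along some unknown direction $u$ throughout a ball. We prove that an average of gradients of norm about $1/n$ then halves, on average, the inverse variance of the mollifier along $u$. Logarithmically many problems of this moderate accuracy thus replace a cutting plane method.

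Several tools come from earlier work. Reweighting one Gaussian sample to estimate nearby gradients is taken from [1, 4]. The exponent $2/3$ for optimization with a ball oracle was found for convex functions in [1, 3]. Our recursion for the sum of gradients is the perceptron argument, which is also behind [21]. Adapting a Gaussian covariance is standard in evolution strategies [11], and derivatives with respect to Gaussian widths were used for star-convex functions in [16]. Alternating a low accuracy method with rescaling is known in linear programming [8].

Section 2 treats Gaussian averaged functions. Section 3 relates their gradients to stationarity. Section 4 contains the algorithms and their convergence. Section 5 gives a lower bound, and Section 6 lists the limitations.

**1.1. Notations.** We write $B_r(x)$ for the closed Euclidean ball and $\partial f$ for the Clarke generalized gradient [5]. Following [10, 21], a point $x$ is *$(\delta,\varepsilon)$-stationary* if the compact convex set
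$$\partial_\delta f(x)=\mathrm{co}\bigcup_{y\in B_\delta(x)}\partial f(y)$$
contains a vector of norm at most $\varepsilon$. All points of a round are fixed before any of their values is seen.

Let $\mathbb S^n$ be the space of symmetric matrices, and let $C_+$ be the positive part of $C\in\mathbb S^n$. On $\mathcal Z=\mathbb R^n\times\mathbb S^n$ we use the norm $\|(c,C)\|^2=\|c\|^2+\|C\|_F^2$. For a matrix alone, $\|\cdot\|$ is the operator norm. The symbol $O$ hides absolute constants. The symbol $\tilde O$ also hides powers of $\log(2n\kappa T/\gamma)$, where $\gamma$ is the failure probability.

## 2. Smooth Approximation

Unlike the mollifiers in [19], ours have unbounded support. We apply them only to bounded functions.

**2.1. Mollifier function.**

**Definition 2.1.** *For $z=(m,\Sigma)\in\mathcal Z$ with $\Sigma\succ0$, let $p_z$ be the density of $\mathcal N(m,\Sigma)$. The averaged function of a Borel function $h:\mathbb R^n\to[0,1]$ is $\bar h(z)=\int h\,p_z$.*

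Write $X=m+\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. For $(v,V)\in\mathcal Z$, put $v'=\Sigma^{-1/2}v$ and $V'=\Sigma^{-1/2}V\Sigma^{-1/2}$. With $X$ held fixed, the first two derivatives of $\log p_z(X)$ along $(v,V)$ are
$$q_1=\langle v',\xi\rangle+\tfrac12(\xi^TV'\xi-\operatorname{tr}V'),\qquad q_2=\tfrac12\|V'\|_F^2-\|v'+V'\xi\|^2.\tag{2.1}$$
The first two derivatives of $\bar h$ along $(v,V)$ are therefore $\mathbb E[h(X)q_1]$ and $\mathbb E[h(X)(q_1^2+q_2)]$. Let
$$\mathcal U=\{(c,C)\in\mathcal Z: C\succeq I/2\}.$$

**Proposition 2.2.** *The gradient $\nabla\bar h$ is $8$-Lipschitz on $\mathcal U$.*

*Proof.* On $\mathcal U$ we have $\|v'\|^2\le2\|v\|^2$ and $\|V'\|_F^2\le4\|V\|_F^2$. Hence, for a unit direction,
$$\mathbb Eq_1^2=\|v'\|^2+\tfrac12\|V'\|_F^2\le2,\qquad \mathbb E|q_2|\le\|v'\|^2+\tfrac32\|V'\|_F^2\le6.$$
So the Hessian has norm at most $8$ on the convex set $\mathcal U$. □

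**2.2. Mollifier subgradient.** The gradient $\nabla\bar h(z)$ can be estimated from values computed before $z$ is chosen; compare [1, 4].

**Proposition 2.3.** *Let $z'\in\mathcal U$ and $\zeta,\beta\in(0,1)$. Evaluate $h$ on a sample of $O(n^2\zeta^{-2}\log(2n/\beta))$ independent points with density $p_{z'}$. For any $z\in\mathcal U$ chosen independently of the sample, with $\|z-z'\|\le1/8$, these values give an estimate $g$ such that $\|g-\nabla\bar h(z)\|\le\zeta$ with probability at least $1-\beta$.*

*Proof.* If $X$ has density $p_{z'}$, then $h(X)\nabla_zp_z(X)/p_{z'}(X)$ has mean $\nabla\bar h(z)$. By Cauchy–Schwarz, its component along a unit direction has second moment at most
$$\Big(\int q_1^4\,p_z\Big)^{1/2}\Big(\int p_z^3/p_{z'}^2\Big)^{1/2}.$$
A Gaussian polynomial $q$ of degree at most two satisfies $\|q\|_{L^4}\le3\|q\|_{L^2}$ [12, Chapter 5]. So the first factor is at most $18$.

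For the second factor, an affine change of variables gives $z'=(0,I)$ and $z=(c,\operatorname{diag}(1+t_i))$, with $\|c\|^2\le1/32$ and $\sum t_i^2\le1/16$. Direct integration yields
$$\int\frac{p_z^3}{p_{z'}^2}=\prod_i\frac{\exp\big(3c_i^2/(1-2t_i)\big)}{(1-3t_i^2-2t_i^3)^{1/2}}\le\frac{e^{6\|c\|^2}}{(1-4\sum t_i^2)^{1/2}}\le2.$$
Thus each of the at most $2n^2$ orthonormal coordinates has variance at most $26$. Estimate each one by a median of means, with accuracy $\zeta/(\sqrt2n)$ and failure probability $\beta/(2n^2)$. □

## 3. Detecting Stationarity by Mollifier Subgradients

We first show that, along a direction of monotonicity, the cost of widening the mollifier is controlled by the gain from moving it.

**Proposition 3.1.** *Let $h:\mathbb R^n\to[0,1]$ be locally Lipschitz, $\|u\|=1$, $\alpha>0$ and $\ell\ge4$. Suppose that on every segment in $B_r(m)$ parallel to $u$, the derivative of $h$ along $u$ is almost everywhere at most $-\alpha\mathbf 1_{\{0<h<1\}}$. Let $X\sim\mathcal N(m,\Sigma)$ satisfy*
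$$3\ell\sqrt{\operatorname{tr}\Sigma}\le r,\qquad \Pr[0<h(X)<1]\ge1/2.$$
*Put $\nu=(u^T\Sigma^{-1}u)^{1/2}$ and $\omega=2e^{-\ell^2/4}$. Let $-a$ and $b$ be the derivatives of $\bar h$ at $(m,\Sigma)$ along $(u,0)$ and $(0,uu^T)$, respectively. Then*
$$a\ge\frac\alpha4-\omega\nu,\qquad b\le\frac{\ell\nu}2\,(a+2\omega\nu).\tag{3.1}$$

*Proof.* Let $Z=\langle\Sigma^{-1/2}u,\xi\rangle/\nu$. Then $Z$ is standard Gaussian and $X=Y+Zu/\nu$, with $Y$ independent of $Z$. By (2.1),
$$a=-\nu\,\mathbb E[h(X)Z],\qquad b=\tfrac12\nu^2\,\mathbb E[h(X)(Z^2-1)].$$
Put $\rho=\sqrt{\operatorname{tr}\Sigma}$, so that $1/\nu\le\rho$. By Gaussian concentration, the event $E=\{\|Y-m\|\le(1+\ell)\rho\}$ has probability at least $1-e^{-\ell^2/2}$. Let $[Z]$ be the projection of $Z$ onto $[-\ell,\ell]$, and set
$$H=\mathbf 1_E\,h(Y+[Z]u/\nu).$$
The event $E\cap\{|Z|<\ell\}$ has probability at least $1-\omega^2\ge3/4$, and on it $H=h(X)$. In particular, $\|H-h(X)\|_{L^2}\le\omega$.

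On $E$, the point $Y+[Z]u/\nu$ lies in $B_r(m)$. So, for fixed $Y$, the variable $H$ is a nonincreasing Lipschitz function of $Z$ whose derivative $H'$ vanishes for $|Z|>\ell$. Gaussian integration by parts gives
$$\mathbb E[HZ]=\mathbb EH'\le-\frac{\alpha}{4\nu},\qquad \mathbb E[H(Z^2+\ell Z-1)]=\mathbb E[(Z+\ell)H']\le0.$$
Replacing $H$ by $h(X)$ changes the two left sides by at most $\omega$ and $\omega\sqrt{2+\ell^2}\le2\ell\omega$, respectively. This proves (3.1). □

Now let $f$ be locally Lipschitz. Fix $x\in\mathbb R^n$, $\delta>0$, $L\ge\varepsilon>0$, $\gamma\in(0,1)$ and $\tau\in[1,\sqrt n]$. The other parameters are given in Table 1.

**Table 1.** The parameters of DDA

| Parameter | Value | Role |
|---|---|---|
| $\theta$ | $\tau\delta\varepsilon$ | Required decrease |
| $\ell$ | $\lceil\max\{400,\log(nL/(\varepsilon\gamma))\}\rceil$ | Logarithmic factor |
| $\lambda$ | $1/(36n\ell)$ | Weight of the covariance term |
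| $\eta$ | $\lambda/(40\ell)$ | Gradient tolerance |
| $\sigma$ | $720\eta\tau\delta=\tau\delta/(2n\ell^2)$ | Reference width |
| $s$ | $\sigma e^{-\ell}$ | Initial width |
| $D$ | $\lceil(n/\tau)^{1/3}\rceil$ | Elongation of the search region |
| $N$ | $D^2$ | Bundle size |
| $J$ | $\lceil3D/\eta\rceil$ | Moves per round |
| $K$ | $12\ell$ | Number of widenings |
| $M$ | $\lfloor8/(\eta D^3)\rfloor+1$ | Bound on the number of windows |

Define the truncated function and the potential
$$h(y)=\min\Big\{1,\max\Big\{0,\frac{f(y)-f(x)+\theta}{12\theta}\Big\}\Big\},$$
$$P(m,\Sigma)=\bar h(m,\Sigma)+\lambda\Big(\frac{\operatorname{tr}\Sigma}{\sigma^2}-\log\det\frac{\Sigma}{\sigma^2}+s^2\operatorname{tr}\Sigma^{-1}\Big).$$
Since $t-\log t\ge t/2$ for $t>0$, we have $P\ge0$. Call $(m,\Sigma)$ *admissible* if $P(m,\Sigma)\le1/4$. For an admissible pair and $X\sim\mathcal N(m,\Sigma)$, the same inequality gives
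$$\Pr[h(X)=1]\le\frac14,\qquad \|\Sigma^{-1}\|\le\frac1{4\lambda s^2},\qquad 3\ell\sqrt{\operatorname{tr}\Sigma}\le\frac{3\ell\sigma}{\sqrt{2\lambda}}\le\frac\delta2.\tag{3.2}$$

To an admissible pair we attach local coordinates and a local objective:
$$G=(\Sigma^{-1}+\sigma^{-2}I)^{-1},\qquad \pi(c,C)=(m+G^{1/2}c,\;G^{1/2}CG^{1/2}),$$
$$\Phi(c,C)=P(\pi(c,C))+4\|(I-C)_+\|_F^2.$$
Note that $G\preceq\sigma^2I$ and $G\preceq\Sigma$. Hence $z_0=\pi^{-1}(m,\Sigma)$ lies in $\mathcal U$, and $\Phi(z_0)=P(m,\Sigma)$.

**Proposition 3.2.** *(i) If $f$ is $L$-Lipschitz on $B_\delta(x)$, then $(x,s^2I)$ is admissible.*

*(ii) For every admissible pair, $\nabla\Phi$ is $24$-Lipschitz on $\mathcal U$. If $z\in\mathcal U$ and $\Phi(z)\le1/4$, then $\pi(z)$ is admissible and $B_{1/4}(z)\subseteq\mathcal U$.*

*Proof.* (i) For all $y$,
$$h(y)\le\tfrac1{12}+\|y-x\|\max\{L/(12\theta),1/\delta\}.$$
Since $s\sqrt n\le\min\{\theta/L,\delta/12\}$, we get $\bar h(x,s^2I)\le1/6$. The covariance term equals $\lambda n(e^{-2\ell}+2\ell+1)\le1/12$.

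(ii) The function $\bar h\circ\pi$ is the averaged function of $y\mapsto h(m+G^{1/2}y)$, so it contributes $8$ by Proposition 2.2. Up to an affine function, the covariance term is
$$-\lambda\log\det C+\lambda s^2\operatorname{tr}(G^{-1}C^{-1}).$$
By (3.2), its Hessian on $\mathcal U$ has norm at most $4\lambda+16\lambda s^2\|G^{-1}\|\le4+20\lambda\le8$. The last term of $\Phi$ has the $8$-Lipschitz gradient $(0,-8(I-C)_+)$. Finally, $\Phi(c,C)\le1/4$ implies $P(\pi(c,C))\le1/4$ and $C\succeq\frac34I$. □

**Proposition 3.3.** *(Widening) Suppose that $\bar x$ is not $(\delta,\varepsilon)$-stationary. Let $g^*$ be the shortest vector of $\partial_\delta f(\bar x)$, and put*
$$u=-g^*/\|g^*\|,\qquad \chi(\Sigma)=u^T\Sigma^{-1}u+\sigma^{-2}.$$
*Let $(m,\Sigma)$ be admissible, and let $z_1,\dots,z_N\in\mathcal U$ satisfy*
$$\Phi(z_i)\le\frac14,\qquad\Big\|\frac1N\sum_{i=1}^N\nabla\Phi(z_i)\Big\|\le3\eta.\tag{3.3}$$
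*Write $(m_i,\Sigma_i)=\pi(z_i)$. If, for every $i$, we have $\|m_i-\bar x\|\le\delta/2$ and the set $\{h=0\}$ has probability at most $1/4$ under $\mathcal N(m_i,\Sigma_i)$, then*
$$\frac1N\sum_{i=1}^N\chi(\Sigma_i)\le\frac12\chi(\Sigma).$$

*Proof.* We have $\langle g,u\rangle\le-\varepsilon$ for all $g\in\partial_\delta f(\bar x)$. By Lebourg's mean value theorem [5], $f(y+tu)\le f(y)-\varepsilon t$ whenever $t\ge0$ and both points lie in $B_\delta(\bar x)$. Together with (3.2), this shows that Proposition 3.1 applies at each $(m_i,\Sigma_i)$, with $r=\delta/2$ and $\alpha=1/(12\tau\delta)$. Denote its quantities by $a_i,b_i,\nu_i$, and averages over $i$ by a bar. Since $n\le e^\ell$ and $\ell\ge400$, we have $\omega\le\eta$.

Put $\tilde u=G^{-1/2}u$ and $\mu=\|\tilde u\|$. Then $\mu^2=\chi(\Sigma)$, and $\nu_i\le2\mu$ because $z_i\in\mathcal U$. The derivative of $\Phi$ at $z_i$ along $(\tilde u,0)$ is $-a_i$, so (3.3) gives $\bar a\le3\eta\mu$. The first inequality of (3.1) now yields $1/(48\tau\delta)\le5\eta\mu$, that is,
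$$\sigma^{-2}\le\mu^2/9.\tag{3.4}$$
It also shows that $a_i+2\omega\nu_i\ge0$. Hence the second inequality gives $b_i\le\ell\mu(a_i+4\eta\mu)$, and so $\bar b\le7\ell\eta\mu^2$.

Next consider the direction $(0,\tilde u\tilde u^T)$. It has norm $\mu^2$ and corresponds under $\pi$ to $(0,uu^T)$. The trace of the inverse covariance and the term $\|(I-C)_+\|_F^2$ both have nonpositive derivatives in this direction. So the derivative of $\Phi$ at $z_i$ is at most $b_i+\lambda(\sigma^{-2}-\nu_i^2)$. By (3.3), the average of these derivatives is at least $-3\eta\mu^2$. Therefore
$$\overline{\nu^2}\le\sigma^{-2}+\frac{(7\ell+3)\eta}{\lambda}\mu^2\le\sigma^{-2}+\frac{\mu^2}4.$$
Adding $\sigma^{-2}$ and using (3.4), we bound the average of $\chi(\Sigma_i)$ by $(2/9+1/4)\mu^2\le\mu^2/2$. □

## 4. Minimization Algorithm

**4.1. Computing a descent direction.** The first algorithm either lowers $\Phi$ substantially or produces points satisfying (3.3). Each round explores an ellipsoid elongated along the sum of the gradients collected so far.

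**Algorithm 1: Bundle Pass.**

**Step 0: (Initialization)**
Given $(m,\Sigma)$, form $\pi$, $\Phi$ and $z_0$. Set $z=z_0$, $W=0\in\mathcal Z$ and $i=j=0$.

**Step 1: (One round of evaluations)**
Let $w=W/\|W\|$, or any unit vector if $W=0$. Define $Av=v+(D-1)\langle v,w\rangle w$ on $\mathcal Z$. The *centers* are those points $z+kw/16$, $k=-D,\dots,D$, that lie in $\mathcal U$. At each center, draw and evaluate $J$ independent samples for $\bar h\circ\pi$ as in Proposition 2.3, with $\zeta=\eta/4$ and $\beta=e^{-10\ell}$. Set $y=z$.

**Step 2: (Local moves)**
Repeat the following $J$ times. Estimate $\nabla\Phi(y)$ by $g$, using an unused sample of the nearest center and the exact gradients of the explicit terms. **If** $\|Ag\|\le\eta D$ **then go to Step 3 else** replace $y$ by $y-A^2g/(16J\|Ag\|)$. After $J$ moves, **go to Step 4**.

**Step 3: (Null step)**
Set $i=i+1$, $z_i=y$ and $W=W+g$. **If** $i=N$ **then stop** (a *null pass*) **else go to Step 1**.

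**Step 4: (Serious step)**
Set $j=j+1$ and $z=y$. **If** $j=N$ **then stop** (a *serious pass*) **else go to Step 1**.

A pass takes at most $2N-1$ rounds. We call an estimate *accurate* if $\|g-\nabla\Phi(y)\|\le\eta/4$.

**Proposition 4.1.** *Let $(m,\Sigma)$ be admissible. As long as the estimates are accurate, each visited point $y$ lies in $\mathcal U$, has a center within distance $1/8$, and satisfies*
$$\|y-z_0\|\le\min\Big\{\frac{D^3}{16},\ \frac2\eta\big(\Phi(z_0)-\Phi(y)\big)\Big\}.\tag{4.1}$$
*If all estimates are accurate, then a serious pass ends with $\Phi(z)\le\Phi(z_0)-\eta D^3/32$, and a null pass ends with (3.3).*

*Proof.* Suppose inductively that $y\in\mathcal U$ and $\Phi(y)\le1/4$. A move $d$ has length at most $t=D/(16J)\le\eta/48$, so it stays in $\mathcal U$ by Proposition 3.2. Also, $\langle g,d\rangle=-\|Ag\|/(16J)\le-\eta t$. Thus
$$\Phi(y+d)-\Phi(y)\le-\eta t+\frac{\eta t}4+12t^2\le-\frac{\eta t}2.$$
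Every visited point is reached from $z_0$ by at most $NJ$ moves, and the end of a serious pass by exactly $NJ$ moves. This proves (4.1) and the assertion on serious passes.

Within a round, $y=z+Av$ with $\|v\|\le1/16$. So some point $z+kw/16$, $|k|\le D$, lies within $1/32+1/16<1/8$ of $y$. It belongs to $\mathcal U$ by Proposition 3.2.

At a null step, $\|g\|\le\eta D$ and $|\langle g,w\rangle|\le\eta$. Therefore
$$\|W+g\|^2\le(\|W\|+\eta)^2+\eta^2D^2.$$
By induction, $\|W\|\le\eta i+\eta D\sqrt i$ after $i$ null steps. For $i=N=D^2$, this gives $\|W\|/N\le2\eta$. The estimation errors add at most $\eta/4$, which proves (3.3). □

**Algorithm 2: Descent Direction Algorithm (DDA).**

**Step 0: (Initialization)**
Given $x,\delta,\varepsilon,L,\gamma,\tau$, evaluate $f(x)$ and set $(m,\Sigma)=(x,s^2I)$.

**Step 1: (Open a window)**
Set $\bar x=m$ and $k=0$.

**Step 2: (Bundle pass)**
Apply Algorithm 1. **If** the pass is serious **then** set $(m,\Sigma)=\pi(z)$ and **go to Step 1**.

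**Step 3: (Descent test)**
Let $(m_i,\Sigma_i)=\pi(z_i)$. In one round, evaluate $f$ at $50\ell$ independent points from each $\mathcal N(m_i,\Sigma_i)$. **If** a point $y$ drawn for some index $i$ satisfies $f(y)\le f(x)-\theta$ and $\|y-m_i\|\le\delta$ **then return** $y$ with the label *descent*.

**Step 4: (Update the mollifier)**
Choose $i$ uniformly from $\{1,\dots,N\}$. Set $(m,\Sigma)=(m_i,\Sigma_i)$ and $k=k+1$. **If** $k=K$ **then return** $\bar x$ with the label *stationary* **else go to Step 2**.

As a safeguard, DDA aborts if it is about to open window $M+1$, or if a visited point leaves $\mathcal U$ or has no center within distance $1/8$. It then returns $x$ with the label *stationary*.

**Proposition 4.2.** *Let $f$ be locally Lipschitz. DDA always stops after $O(n^{2/3}\tau^{1/3}\ell^3)$ rounds of $O(n^6\ell^7)$ evaluations, and a point $y$ labeled descent satisfies $f(y)\le f(x)-\tau\delta\varepsilon$. If $f$ is $L$-Lipschitz on $B_\delta(x)$, then with probability at least $1-\gamma$ the output is either labeled descent and within distance $361\tau\delta$ of $x$, or labeled stationary, $(\delta,\varepsilon)$-stationary, and within distance $360\tau\delta$ of $x$.*

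*Proof.* We have $n/\tau\le D^3\le8n/\tau$ and $M\le11520\tau\ell^2+1$. There are at most $MK$ passes, and hence at most
$$1+2MKN=O(n^{2/3}\tau^{1/3}\ell^3)$$
rounds. Each round has $O(DJn^2\eta^{-2}\ell)=O(n^6\ell^7)$ evaluations. The decrease is checked in Step 3.

Now assume the Lipschitz bound. An *error* is either an inaccurate estimate, or an index $i$ in Step 3 for which $\{h=0\}$ has probability greater than $1/4$ but no drawn point is accepted. Until the first error, Propositions 3.2 and 4.1 show that all pairs are admissible and that $P$ does not increase. Each serious pass lowers $P$ by at least $\eta D^3/32$. Since $0\le P\le1/4$, DDA does not abort.

Summing (4.1) over the passes, and using $P\circ\pi\le\Phi$ and $\|G^{1/2}\|\le\sigma$, we see that all means $m$ and $m_i$ stay within $\sigma/(2\eta)=360\tau\delta$ of $x$. This gives both distance bounds. Within one window, their distance from $\bar x$ is at most
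$$K\sigma D^3/16\le3\delta/\ell\le\delta/2.\tag{4.2}$$

Given that no error has yet occurred, an estimate is inaccurate with probability at most $e^{-10\ell}$, because its sample has not been used before. By (3.2) and Markov's inequality, a draw in Step 3 is farther than $\delta$ from $m_i$ with probability at most $1/20$. So each index produces an error with probability at most $(4/5)^{50\ell}\le e^{-10\ell}$. There are at most $3MKNJ\le e^{3\ell}$ opportunities for an error. The probability of any error is thus at most $e^{-7\ell}$.

It remains to bound the probability of a false declaration without an error. Condition on the history up to the opening of a window. Suppose that no error has occurred and that $\bar x$ is not $(\delta,\varepsilon)$-stationary. Take $\chi$ from Proposition 3.3; this function is fixed throughout the window. Let $E_k$ be the event that the window executes Step 4 at least $k$ times, with no error before the $k$th execution. Let $\chi_k$ be the value of $\chi(\Sigma)$ after that execution.

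Whether $E_{k+1}$ occurs is determined before the corresponding index is drawn. On this event, all hypotheses of Proposition 3.3 hold, by Proposition 4.1, (4.2) and the absence of errors in Step 3. Hence
$$\mathbb E[\chi_{k+1}\mathbf 1_{E_{k+1}}]\le\tfrac12\,\mathbb E[\chi_k\mathbf 1_{E_k}].$$
By (3.2), every admissible pair satisfies
$$1\le\sigma^2\chi(\Sigma)\le1+9n\ell e^{2\ell}\le e^{4\ell}.$$
Therefore $\Pr[E_K]\le2^{-K}e^{4\ell}\le e^{-4\ell}$. There are at most $M\le e^{2\ell}$ windows, so the total failure probability is at most $e^{-7\ell}+e^{-2\ell}\le\gamma$. □

**Corollary 4.3.** *Let $f$ be locally Lipschitz and $L$-Lipschitz on $B_\delta(x)$, where $L\ge\varepsilon$. Using $O(n^{2/3}\ell^3)$ rounds of $O(n^6\ell^7)$ evaluations, one can, with probability at least $1-\gamma$, either find $y\in B_\delta(x)$ with*
$$f(y)\le f(x)-\delta\varepsilon/361,$$
*or correctly declare $x$ to be $(\delta,\varepsilon)$-stationary.*

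*Proof.* Apply DDA with $\tau=1$ and radius $\delta'=\delta/361$. If $\|\bar x-x\|\le360\delta'$, then $\partial_{\delta'}f(\bar x)\subseteq\partial_\delta f(x)$. □

**4.2. Minimization algorithm and its convergence.** The cost of DDA grows only as the cube root of the required decrease. We therefore double $\tau$ after each success, up to its largest allowed value. No knowledge of the initial gap is needed.

**Algorithm 3: Minimization Algorithm (MA).**

**Step 0: (Initialization)**
Choose $x_0$ and parameters $\delta_k>0$, $L_k\ge\varepsilon_k>0$, $\gamma_k\in(0,1)$ for $k\ge1$. Set $y=x_0$ and $k=1$.

**Step 1: (Start stage $k$)**
Set $j=0$.

**Step 2: (Descent direction)**
Apply DDA at $y$ with $\delta_k,\varepsilon_k,L_k$, failure probability $\gamma_k/((j+1)(j+2))$, and $\tau=\tau_j=\min\{2^j,\sqrt n\}$.

**Step 3: (Update)**
**If** the label is descent **then** replace $y$ by the returned point, set $j=j+1$ and **go to Step 2**. Otherwise let $x_k$ be the returned point, set $y_k=y$ and $k=k+1$, and **go to Step 1**.

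Let $\mathcal L=\{x:f(x)\le f(x_0)\}$. The value $f(y)$ never increases, so DDA is always called at a point of $\mathcal L$.

**Theorem 4.4.** *Let $f$ be locally Lipschitz with $f(x_0)-\inf f\le\Delta$. Consider a stage of MA with parameters $\delta,\varepsilon,L,\gamma$, and put*
$$T=\max\Big\{1,\frac{\Delta}{\delta\varepsilon}\Big\},\qquad \Lambda=\log\frac{2nLT}{\varepsilon\gamma}.$$
*The stage always ends after*
$$O\big((n^{2/3}T^{1/3}+n^{1/3}T)\Lambda^3\big)$$
*rounds of $O(n^6\Lambda^7)$ evaluations. If $f$ is $L$-Lipschitz on $B_\delta(x)$ for every $x\in\mathcal L$, then with probability at least $1-\gamma$ its output $x_k$ is $(\delta,\varepsilon)$-stationary and satisfies $\|x_k-y_k\|\le360\sqrt n\,\delta$.*

*Proof.* A call labeled descent lowers $f$ by at least $\tau_j\delta\varepsilon$. So there is a last call $j^*$, and $\sum_{j<j^*}\tau_j\le T$. It follows that $j^*\le T$ and $\tau_{j^*}\le2T$. In particular, every call has $\ell=O(\Lambda)$.

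We apply Proposition 4.2. The bounds for the calls with $\tau_j<\sqrt n$ form a geometric series with sum $O(n^{2/3}T^{1/3}\Lambda^3)$. A call with $\tau_j=\sqrt n$ costs $O(n^{5/6}\Lambda^3)=O(n^{1/3}\tau_j\Lambda^3)$ rounds, and $\sum_{j\le j^*}\tau_j\le3T$. This proves the bound on the rounds. The failure probabilities sum to at most $\gamma$. □

The next theorem assumes no known Lipschitz constant.

**Theorem 4.5.** *Let $f$ be locally Lipschitz and let $\mathcal L$ be bounded. Run MA with $\delta_k=\varepsilon_k=\gamma_k=2^{-k}$ and $L_k=2^k$. Then, almost surely:*

*(i) $x_k$ is $(2^{-k},2^{-k})$-stationary for all sufficiently large $k$;*

*(ii) the sequences $\{x_k\}$ and $\{y_k\}$ are bounded and have the same accumulation points, and each such point $x^*$ satisfies $0\in\partial f(x^*)$.*

*Moreover, put $T_k=4^k(1+f(x_0)-\inf f)$. The first $k$ stages take*
$$O\big((n^{2/3}T_k^{1/3}+n^{1/3}T_k)\log^3(nT_k)\big)$$
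*rounds of $O(n^6\log^7(nT_k))$ evaluations.*

*Proof.* The set $\mathcal L$ is compact. Hence $f$ is bounded below and is Lipschitz on the closed $1$-neighborhood of $\mathcal L$. Summing the costs in Theorem 4.4 gives the last assertion.

For all large $k$, the constant $L_k$ satisfies the Lipschitz hypothesis of Theorem 4.4. Since $\sum\gamma_k<\infty$, the Borel–Cantelli lemma gives (i) and $\|x_k-y_k\|\to0$ almost surely. As $y_k\in\mathcal L$, both sequences are bounded and have the same accumulation points.

Let $x_k\to x^*$ along a subsequence, and let $r>0$. The map $\partial f$ is upper semicontinuous and has convex values [5]. So, for large $k$ in this subsequence,
$$\partial_{\delta_k}f(x_k)\subseteq\partial f(x^*)+B_r(0).$$
By (i), $\operatorname{dist}(0,\partial f(x^*))\le r+2^{-k}$. Letting $k\to\infty$ and then $r\to0$ proves (ii). □

## 5. A Lower Bound

We show that the term $n^{2/3}T^{1/3}$ cannot simply be deleted from Theorem 4.4. The construction is a variant, for stationarity, of the shielded functions of Bubeck et al. [1], which build on those of Nemirovski [20].

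**Proposition 5.1.** *Let $R,Q$ be positive integers with $R\le\frac1{16}\sqrt{n/\log(2nQ)}$. For every randomized algorithm using $R$ rounds of at most $Q$ function values, there is a convex, $3\sqrt R$-Lipschitz function $f$ with $f(0)-\inf f\le3$ on which the output is $(1,1/3)$-stationary with probability at most $1/2$.*

*Proof.* Put $d=2R\le n/2$ and $t=1/(2d)$. Let $e_1,\dots,e_d$ be a uniformly random orthonormal family, and let $u=d^{-1/2}\sum_je_j$. Define
$$W_k(x)=\max\{\langle z,x\rangle:\|z\|\le1,\ |\langle z,e_j\rangle|\le t\text{ for }j\le k\},\qquad W=W_d,$$
$$\phi_j(x)=-\sqrt d\,\langle e_j,x\rangle+\frac{d+1-j}{\sqrt d}W(x),\qquad f=\max\{-3,\phi_1,\dots,\phi_d\}.$$
The function $W$ is a norm with $W(x)\le\|x\|$ and $W(u)\le t\sqrt d$. Hence $f$ is convex and $2\sqrt d$-Lipschitz, and $f(0)-\inf f\le3$. Also, $\phi_j(x+ru)\le\phi_j(x)-r/2$ for $r\ge0$. Wherever $f>-3$, all subgradients $g$ therefore satisfy $\langle g,u\rangle\le-1/2$. So a $(1,1/3)$-stationary point lies within distance $1$ of $\{f=-3\}$.

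Call $x$ *$k$-generic* if $W(x)=W_k(x)$ and $|\langle e_j,x\rangle|\le tW(x)$ for all $j>k$. In this case $\phi_j(x)\le\phi_{k+1}(x)$ for $j>k+1$. Thus $f(x)=f_k(x)$, where $f_k$ is obtained by deleting these terms and replacing $W$ by $W_k$. The function $f_k$ depends only on $e_1,\dots,e_{k+1}$.

Suppose that $x$ is determined by $e_1,\dots,e_k$. Let $z$ be the shortest maximizer in the definition of $W_k(x)$, and let $x_\perp$ be the component of $x$ orthogonal to $e_1,\dots,e_k$. Then $W_k(x)\ge\|x_\perp\|$. So $x$ is $k$-generic provided that
$$|\langle e_j,z\rangle|\le t\quad\text{and}\quad|\langle e_j,x_\perp\rangle|\le t\|x_\perp\|\qquad\text{for all }j>k.$$
By the standard bound on spherical caps, this fails with probability at most $4de^{-nt^2/4}$.

Fix the random seed of the algorithm. Simulate it by answering round $k+1$ with $f_k$, for $k=0,\dots,R-1$. The queries of that round depend only on $e_1,\dots,e_k$, and the output $x$ depends only on $e_1,\dots,e_R$. Outside an event of probability at most
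$$(RQ+1)\,8R\,e^{-n/(64R^2)}\le\tfrac12,$$
all queries of round $k+1$ are $k$-generic and $x$ is $R$-generic. The simulation then coincides with the run on $f$.

Suppose in this case that $f(y)=-3$ for some $y\in B_1(x)$. For $j>R$, the inequality $\phi_j(y)\le-3$ gives
$$\langle e_j,y\rangle\ge\frac3{\sqrt d}+tW(y)\ge\frac3{\sqrt d}+tW(x)-t.$$
Hence $\langle e_j,y-x\rangle\ge2/\sqrt d$ for $R$ indices, and $\|y-x\|^2\ge2$, a contradiction. Averaging over the seed and then fixing a suitable family $e_1,\dots,e_d$ completes the proof. □

In this example $T=9$ and $\kappa=O(n^{1/4})$. Thus $\Omega(\sqrt{n/\log n})$ rounds of polynomial size are needed even for constant $T$.

## 6. Conclusions

Adapting the covariance of the mollifier gives a descent step for an arbitrary Lipschitz function in $\tilde O(n^{2/3})$ rounds. Both the number and the size of these rounds are polylogarithmic in $L/\varepsilon$. The resulting algorithm uses only function values, retains the conclusion of [19, Theorem 4.5] almost surely, and reaches $(\delta,\varepsilon)$-stationarity with high probability in $\tilde O(n^{2/3}T^{1/3}+n^{1/3}T)$ rounds.

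These results concern oracle complexity. The batch size $\tilde O(n^6)$ and the constants are large, and we make no claim of practical efficiency. We have not proved the upper bound optimal: for constant $T$, our results place the exponent of $n$ between $1/2$ and $2/3$.
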